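# A Short Proof of the Error Bound for Learning Coherent Clusters in Network Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Min and Mallada reduce a large dynamic network to a network of $k$ aggregate nodes by spectral clustering. Their main theorem states that both networks are stable and that the reduction error on a bounded frequency band tends to zero in probability. It assumes passive dynamics with uniform bounds on the band, a consistent clustering method, and a graph drawn from a balanced weighted stochastic block model with fixed parameters and dominant intra-block connections. We give a short, self-contained proof of this theorem. With high probability, the original and reduced couplings have the same kernel, and all their other eigenvalues grow linearly in the network size $n$. One passivity inequality then compares the two networks directly. The proof uses no Schur complement, matrix concentration inequality, or spectral perturbation theorem. Under the same assumptions, it gives the optimal error order $1/n$.

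## 1. Introduction

Nodes that are strongly coupled tend to respond to a disturbance as one unit. Min and Mallada (2019) and Min, Pates and Mallada (2023) made this precise for heterogeneous linear networks: as the algebraic connectivity grows, the transfer matrix approaches a rank-one matrix built from the harmonic sum of the node dynamics. A network with several coherent groups can therefore be modeled by one aggregate node per group. This was carried out for two groups by Min and Mallada (2022), and for any number of groups by Min and Mallada (2023), which we refer to as [MM].

The main result of [MM], Theorem 4 there, justifies the reduction for graphs drawn from a weighted stochastic block model. Its proof, the only one we know of, first uses block inversion to approximate the network by an intermediate rank-$k$ model. It then bounds the sensitivity of that model to its eigenvectors. To control the eigenvectors, it computes the spectrum of the expected Laplacian and applies a matrix concentration bound, Weyl's inequality and the Davis–Kahan theorem. One may ask: *how much information about the eigenvectors does the theorem need?*

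We show that it needs only the Laplacian kernel. The theorem fixes the edge probabilities and weights, so two blocks are either not coupled at all or coupled with strength of order $n$. The proof then has three steps.

1. Two passive models with the same node dynamics and the same kernel are close when their nonzero coupling eigenvalues are large (Theorem 1).
2. The algorithm preserves the kernel exactly, provided the kernel vectors are constant on the clusters (Theorem 2).
3. A count of common neighbors identifies the kernel of the random Laplacian and bounds its nonzero eigenvalues from below (Lemma 3).

Beyond basic linear algebra, the only result we quote is the scalar Chernoff bound.

Each step draws on earlier ideas. Theorem 1 is closest to Lemma 1 and Theorem 7 of Min, Pates and Mallada (2023), and its stability part also appears in [MM]. That strong coupling confines a resolvent to the kernel of the coupling is well known; see Koke (2026) for graph Laplacians. Our comparison uses the orthogonality argument of Céa's lemma (Céa, 1964). Theorem 2 rests on the orthogonal Procrustes calculation (Schönemann, 1966), which [MM] uses to solve its fitting problem. Lemma 3 is an instance of the path method of Diaconis and Stroock (1991) and Sinclair (1992). Our contribution is to observe that the kernel is preserved and that this suffices for the whole theorem.

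Section 2 recalls the model and the algorithm. Section 3 states the two deterministic results, and Section 4 deduces the main theorem. The appendices contain the remaining proofs in full.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^*$ for the conjugate transpose. The all-ones vector in $\mathbb R^n$ is $\mathbf 1_n$, the first coordinate vector is $e_1$, and $[n]=\{1,\dots,n\}$. The imaginary unit is $j$, and $(-j\eta,+j\eta)=\{j\omega:|\omega|<\eta\}$.

## 2. Preliminaries

### 2.1. Network Model

A network consists of node dynamics $G(s)=\operatorname{diag}\{g_i(s)\}_{i=1}^n$, scalar coupling dynamics $f(s)$, and the Laplacian $L$ of an undirected graph with nonnegative weights. Its transfer matrix is

$$T_{yu}(s)=(I_n+G(s)f(s)L)^{-1}G(s).$$

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, with real orthonormal eigenvectors $v_1,\dots,v_n$. As in [MM], we take $v_1=\mathbf 1_n/\sqrt n$. Set $V_p=[v_1\ \cdots\ v_p]$ and $\Lambda_p=\operatorname{diag}\{\lambda_i\}_{i=1}^p$.

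We use two conditions on the dynamics.

- **(D1)** The functions $g_i$ and $f$ are rational and not identically zero. There is $\gamma>0$ such that $\operatorname{Re}g_i(s)\ge|g_i(s)|^2/\gamma$ and $\operatorname{Re}f(s)>0$ for all $i$ and all $\operatorname{Re}s>0$.
- **(D2)** For each $\eta>0$ there are $M(\eta)<\infty$ and $F_l(\eta)>0$ such that $|g_i^{-1}(s)|\le M(\eta)$ and $|f(s)|\ge F_l(\eta)$ for all $i$ and all $s\in(-j\eta,+j\eta)$.

### 2.2. The Reduction Algorithm

**Algorithm 1** ([MM]). The input is $(G,L,f)$ and the number of clusters $k$.

1. Use spectral clustering on $L$ to partition $[n]$ into $k$ nonempty clusters. Let the columns of $P\in\{0,1\}^{n\times k}$ be their indicator vectors.
2. Form $\hat G=(P^TG^{-1}P)^{-1}$. This matrix is diagonal, and its entry for a cluster is $(\sum_i g_i^{-1})^{-1}$, summed over that cluster.
3. Set $L_k=(S^{-1})^T\Lambda_kS^{-1}$, where $S$ is any solution of

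$$\min_{S\in\mathbb R^{k\times k}}\|V_k-PS\|_F^2\quad\text{s.t.}\quad Se_1=\mathbf 1_k/\sqrt n,\quad S^TP^TPS=I_k.\tag{1}$$

The output is

$$\hat T_k(s)=P\big(I_k+\hat G(s)L_kf(s)\big)^{-1}\hat G(s)P^T.$$

We call $\hat V_k=PS$ the refined embedding. By (1), its columns are orthonormal.

## 3. Network Reduction via the Laplacian Kernel

Both $T_{yu}$ and $\hat T_k$ have the form

$$T(s)=U\big(U^TG^{-1}(s)U+f(s)\Theta\big)^{-1}U^T,\tag{2}$$

where $U$ is real with orthonormal columns and $\Theta$ is diagonal and nonnegative. For $T_{yu}=(G^{-1}+fL)^{-1}$, take $(U,\Theta)=(V_n,\Lambda_n)$. For $\hat T_k$, take $(U,\Theta)=(\hat V_k,\Lambda_k)$, since, as observed in [MM],

$$\hat T_k=P(P^TG^{-1}P+fL_k)^{-1}P^T=PS\,(S^TP^TG^{-1}PS+f\Lambda_k)^{-1}S^TP^T.$$

Define the *kernel* of a pair $(U,\Theta)$ to be the span of those columns of $U$ whose entries in $\Theta$ are zero. The kernel of $(V_n,\Lambda_n)$ is $\ker L$.

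### 3.1. Comparison of Models with a Common Kernel

**Theorem 1.** *Assume (D1) and (D2).*

1. *Every $T$ of the form (2) is well defined and satisfies $\|T\|_{\mathcal H_\infty}\le\gamma$.*
2. *Let $T$ and $T'$ be given by pairs $(U,\Theta)$ and $(U',\Theta')$ with the same kernel. If all nonzero entries of $\Theta$ and $\Theta'$ are at least $\mu>0$, then for every $\eta>0$,*

$$\sup_{s\in(-j\eta,+j\eta)}\|T(s)-T'(s)\|\le\frac{2\gamma M(\eta)\,(1+\gamma M(\eta))}{F_l(\eta)\,\mu}.$$

See Appendix A for the proof. Outside the kernel, the columns of $U$ and $U'$ need not be close, or even equal in number. This is why no eigenvector perturbation bound is needed.

### 3.2. Kernel Preservation under Embedding Refinement

**Theorem 2.** *Suppose $\ker L\subseteq\operatorname{range}P$, and let $c=\dim\ker L$. For every solution of (1), the first $c$ columns of $\hat V_k$ are $v_1,\dots,v_c$. In particular, the kernel of $(\hat V_k,\Lambda_k)$ is $\ker L$.*

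For a connected graph, $c=1$ and this is just the first constraint in (1). Appendix A treats the general case, which is needed because the random graph below may be disconnected.

## 4. Performance Analysis

### 4.1. Weighted Stochastic Block Model

The model is specified by a partition $\{\mathcal I_a\}_{a=1}^k$ of $[n]$ into blocks and by symmetric matrices $Q\in[0,1]^{k\times k}$ and $W\in\mathbb R_{\ge0}^{k\times k}$. Independently for each unordered pair of nodes $i\in\mathcal I_a$ and $l\in\mathcal I_b$, the weight $A_{il}=A_{li}$ equals $W_{ab}$ with probability $Q_{ab}$, and is zero otherwise. The Laplacian is $L=\operatorname{diag}\{A\mathbf 1_n\}-A$, which is unaffected by self-loops.

Let $n_{\min}$ and $n_{\max}$ be the smallest and largest block sizes, and put $B_{ab}=Q_{ab}W_{ab}$. Call blocks $a$ and $b$, possibly equal, *linked* if $B_{ab}>0$. Define

$$q=\min_{B_{ab}>0}Q_{ab},\qquad w=\min_{B_{ab}>0}W_{ab}.$$

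The links form a graph on the blocks. An *island* is the union of the blocks in one connected component of this graph.

**Lemma 3.** *Suppose $B_{aa}>0$ for all $a$ and $n_{\min}\ge4$. With probability at least $1-n^2e^{-q^2n_{\min}/16}$, the kernel of $L$ consists of the vectors that are constant on each island, and every nonzero eigenvalue of $L$ is at least*

$$\mu=\frac{wq^2n_{\min}^3}{16k^2n^2}.$$

See Appendix B for the proof.

### 4.2. Approximation Error Bound

The following assumptions are those of [MM]. The matrices $Q,W$ and all the constants are independent of $n$.

**Assumption 1.** The Laplacian is drawn from the model of Section 4.1, and:

1. (D1) holds, and $\operatorname{Im}f(s)=0$ whenever $\operatorname{Re}s=0$;
2. (D2) holds;
3. $n_{\max}/n_{\min}\le\rho$ for some $\rho\ge1$;
4. $\min_aB_{aa}-2\rho\max_a\sum_{b\ne a}B_{ab}\ge\Delta$ for some $\Delta>0$.

**Assumption 2.** For each $\delta>0$ there is $\tilde N(\delta)$ such that, when $n>\tilde N(\delta)$, Step 1 of Algorithm 1 recovers the blocks $\{\mathcal I_a\}_{a=1}^k$ with probability at least $1-\delta$.

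**Theorem 4** ([MM, Theorem 4]). *Under Assumptions 1 and 2, the output of Algorithm 1 has the following properties.*

1. *$\|T_{yu}\|_{\mathcal H_\infty}\le\gamma$ and $\|\hat T_k\|_{\mathcal H_\infty}\le\gamma$.*
2. *Given $\eta>0$, $\epsilon>0$ and $0<\delta<1$, there is $N=N(\delta,\epsilon,\tilde N(\delta/2),\gamma,M(\eta),F_l(\eta),\rho,Q,W)$ such that, for each $n\ge N$, with probability at least $1-\delta$,*

$$\sup_{s\in(-j\eta,+j\eta)}\|T_{yu}(s)-\hat T_k(s)\|\le\epsilon.$$

**Proof.** Both transfer matrices have the form (2), so the first claim follows from Theorem 1.

Assumption 1 gives $B_{aa}>0$ for all $a$ and $n_{\min}\ge n/(k\rho)$. Suppose that

$$n>\tilde N(\delta/2),\qquad n\ge4k\rho,\qquad n^2e^{-q^2n/(16k\rho)}\le\delta/2.\tag{3}$$

With probability at least $1-\delta$, the clustering is correct and the conclusion of Lemma 3 holds. On this event, every vector in $\ker L$ is constant on each cluster, so $\ker L\subseteq\operatorname{range}P$.

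By Theorem 2, the pairs $(V_n,\Lambda_n)$ and $(\hat V_k,\Lambda_k)$ have the same kernel. The nonzero entries of $\Lambda_n$ and $\Lambda_k$ are eigenvalues of $L$, so they are at least $\mu\ge wq^2n/(16k^5\rho^3)$. Theorem 1 gives

$$\sup_{s\in(-j\eta,+j\eta)}\|T_{yu}(s)-\hat T_k(s)\|\le\frac Cn,\qquad C=\frac{32k^5\rho^3\gamma M(\eta)(1+\gamma M(\eta))}{wq^2F_l(\eta)}.\tag{4}$$

Choose $N\ge C/\epsilon$ so that (3) holds for all $n\ge N$. Since $k$, $q$ and $w$ are determined by $Q$ and $W$, this $N$ depends only on the stated quantities. ∎

**Remark 5 (Rate).** The estimates in [MM] give an error of order $\sqrt{(\log n)/n}$. The order $1/n$ in (4) cannot be improved. To see this, fix a point $s$ of the band that is not a pole of $f$. Since $\|L\|\le2n\max_{a,b}W_{ab}$, every singular value of $T_{yu}(s)$ is at least

$$\big(M(\eta)+2n|f(s)|\max_{a,b}W_{ab}\big)^{-1}.$$

For $n>k$, the matrix $\hat T_k(s)$ has a nonzero null vector, so the error is at least this large.

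**Remark 6 (Hypotheses used).** The proof does not use the condition $\operatorname{Im}f=0$, so it also covers $f(s)=1/s$. Given consistent clustering, item 4 of Assumption 1 enters only through $B_{aa}>0$. If there is a single island, Assumption 2 is unnecessary, because $\mathbf 1_n\in\operatorname{range}P$ for every partition.

**Remark 7 (Dependence on the parameters).** Theorem 4 allows $N$ to depend on $Q$ and $W$, and our proof uses this freedom. The constant $C$ diverges as a positive inter-block weight or probability tends to zero. The estimates of [MM], which rely on $\lambda_{k+1}$, do not degrade in that limit. They can therefore be better for a network of fixed size with very weak links.

## 5. Conclusion

We proved the main theorem of [MM] under its original assumptions by comparing the full and reduced networks through their common kernel. For fixed block parameters, the argument also gives the optimal error order $1/n$ on each bounded frequency band. It does not use the accuracy of the inter-cluster modes with nonzero eigenvalues. To measure the benefit of modeling those modes, it would be natural to let the inter-block coupling decrease with $n$.

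## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Fix $s$ with $\operatorname{Re}s\ge0$ that is not a zero or pole of $f$ or of any $g_i$. This excludes finitely many points. A rational function bounded near a point has no pole there, so the bounds below extend to the excluded points by continuity.

Write $D=G^{-1}(s)$ and $f=f(s)$. By (D1), and by continuity on the imaginary axis, $\operatorname{Re}f\ge0$ and $\operatorname{Re}g_i^{-1}=\operatorname{Re}g_i/|g_i|^2\ge1/\gamma$. Hence

$$\|x\|^2\le\gamma\operatorname{Re}(x^*Dx)\qquad\text{for all }x\in\mathbb C^n.\tag{5}$$

Put $H=U^TDU+f\Theta$. Taking $x=Uz$ in (5) gives

$$\|z\|^2\le\gamma\operatorname{Re}(z^*Hz)\le\gamma\|z\|\,\|Hz\|.$$

Thus $H$ is invertible and $\|T(s)\|\le\|H^{-1}\|\le\gamma$. This proves the first claim.

Now let $s$ also lie in $(-j\eta,+j\eta)$, and write $M=M(\eta)$ and $F=F_l(\eta)$. Let $K$ be the orthogonal projection matrix onto the common kernel. For a unit vector $u\in\mathbb C^n$, set $z=H^{-1}U^Tu$ and $y=Uz=T(s)u$. Then

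$$f\Theta z=U^T(u-Dy).$$

The rows in which $\Theta$ vanishes show that $KDy=Ku$. The remaining entries of $z$ are the coordinates of $(I-K)y$ along the remaining columns of $U$. Since $\|y\|\le\gamma$, we obtain

$$\|(I-K)y\|\le\frac{\|\Theta z\|}{\mu}\le\frac{1+\gamma M}{F\mu}.\tag{6}$$

Both facts also hold for $y'=T'(s)u$. The difference $e=y-y'$ therefore satisfies $KDe=0$, and (5) yields

$$\|e\|^2\le\gamma\operatorname{Re}\big(e^*(I-K)De\big)\le\gamma M\,\|(I-K)e\|\,\|e\|.$$

Applying (6) to $y$ and $y'$ gives $\|e\|\le2\gamma M(1+\gamma M)/(F\mu)$. ∎

**Proof of Theorem 2.** The feasible matrices $X=PS$ in (1) are exactly the orthonormal bases of $\operatorname{range}P$ whose first column is $v_1$. Since $\|V_k-X\|_F^2=2k-2\operatorname{tr}(X^TV_k)$, the matrix $\hat V_k$ maximizes $\operatorname{tr}(X^TV_k)$ among them.

The hypothesis gives $c\le k$. If $c=k$, then $V_k$ is feasible and $\hat V_k=V_k$. Otherwise, split $V_k=[V_0\ V_+]$ and $\hat V_k=[\hat V_0\ \hat V_+]$ after column $c$. Extend $V_0$ to an orthonormal basis $[V_0\ E]$ of $\operatorname{range}P$, and take a singular value decomposition $E^TV_+=Y\Sigma Z^T$.

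The matrix $[V_0\ \ EYZ^T]$ is feasible, so optimality gives

$$\operatorname{tr}(\hat V_0^TV_0)+\operatorname{tr}(\hat V_+^TV_+)\ge c+\operatorname{tr}\Sigma.$$

The columns of $\hat V_+$ lie in $\operatorname{range}P$, and $V_0^TV_+=0$. Therefore

$$\operatorname{tr}(\hat V_+^TV_+)=\operatorname{tr}(\hat V_+^TEE^TV_+)=\operatorname{tr}\big((Z^T\hat V_+^TEY)\Sigma\big)\le\operatorname{tr}\Sigma,$$

because $\|Z^T\hat V_+^TEY\|\le1$. It follows that $\operatorname{tr}(\hat V_0^TV_0)\ge c$. Hence $\|\hat V_0-V_0\|_F^2=2c-2\operatorname{tr}(\hat V_0^TV_0)\le0$, and $\hat V_0=V_0$. ∎

## Appendix B. Proof of Lemma 3

Put $m=n_{\min}$ and $r=q^2m/4$. Write $i\sim h$ if $i\ne h$ and $A_{ih}>0$. Almost surely, every such edge joins linked blocks and has weight at least $w$. In particular, vectors constant on each island lie in $\ker L$. It therefore suffices to show, with the stated probability, that $x^TLx\ge\mu\|x\|^2$ for every real $x$ whose entries sum to zero on each island.

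**Common neighbors.** Take distinct nodes $i\in\mathcal I_a$ and $l\in\mathcal I_b$, where $a$ and $b$ are linked. The events $i\sim h\sim l$, for $h\in\mathcal I_a\setminus\{i,l\}$, are independent. Each has probability $Q_{aa}Q_{ab}\ge q^2$, so the number $\xi$ that occur has mean at least $q^2(m-2)\ge2r$.

The Chernoff bound states that a sum $\xi$ of independent $\{0,1\}$-valued variables satisfies $\mathbb P(\xi\le\mathbb E\xi/2)\le e^{-\mathbb E\xi/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5). By a union bound, with probability at least $1-n^2e^{-q^2m/16}$, every such pair $i,l$ has at least $r$ common neighbors. We work on this event.

**Linked blocks.** Fix $x$ as above. For any two blocks, define

$$d_{ab}=\Big(\frac1{|\mathcal I_a||\mathcal I_b|}\sum_{i\in\mathcal I_a,\ l\in\mathcal I_b}(x_i-x_l)^2\Big)^{1/2}.$$

If $a$ and $b$ are linked, route each difference through the common neighbors. With all sums taken over ordered tuples,

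$$
\begin{aligned}
rm^2d_{ab}^2&\le\sum_{i\sim h\sim l}(x_i-x_l)^2\le2\sum_{i\sim h\sim l}\big[(x_i-x_h)^2+(x_h-x_l)^2\big]\\
&\le4n\sum_{i\sim h}(x_i-x_h)^2\le\frac{8n}{w}\,x^TLx.
\end{aligned}
$$

The last step uses $x^TLx=\frac12\sum_{i,h}A_{ih}(x_i-x_h)^2$. Thus linked blocks satisfy $d_{ab}^2\le\beta$, where $\beta=8n\,x^TLx/(wrm^2)$.

**Islands.** Choose independent uniform nodes in blocks $a$, $b$ and $b'$. The triangle inequality for the root mean square gives $d_{ab'}\le d_{ab}+d_{bb'}$. Any two blocks of one island, equal or not, are joined by a nonempty chain of at most $k$ links. They therefore satisfy $d_{ab}^2\le k^2\beta$.

Since $x$ sums to zero on each island $\mathcal C$,

$$\sum_{i\in\mathcal C}x_i^2=\frac1{2|\mathcal C|}\sum_{i,l\in\mathcal C}(x_i-x_l)^2\le\frac{|\mathcal C|}{2}\,k^2\beta.$$

Summing over the islands gives

$$\|x\|^2\le\frac n2\,k^2\beta=\frac{16k^2n^2}{wq^2m^3}\,x^TLx=\frac{x^TLx}{\mu}.\qquad∎$$
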